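# From Spectral Gap to Log-Concavity: Robust Clustering on Gaussian Latent-Space Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies when cooperative agents with a nonlinear signal function can sustain stable clusters on a spatial network. The $N$ agents are sampled from a smooth positive density on a convex body in $\mathbb R^n$. They are linked at random through a Gaussian kernel of fixed range $\sigma$, with degrees of order $d\gg(\log N)^{n+1}$. If the density is log-concave, we prove that with high probability every non-synchronized equilibrium is exponentially unstable and almost every trajectory synchronizes. This holds simultaneously for a class of smooth increasing signals containing $\tanh(Kx)$, up to gains $K$ of order $\sqrt{d/(\log N)^{n+1}}$, whereas the known spectral condition stops at $K=1+O(\sigma^2)$. For general densities, we study the largest persistent disturbance that a clustered state can withstand, over all monotone signals. In the large-network limit, its supremum over convex subpopulations is $\sigma\Delta/\sqrt{2\pi}+o(\sigma)$ as $\sigma\to0$, where $\Delta$ measures the failure of log-concavity. Log-concavity is thus necessary and sufficient for no convex subpopulation to polarize at any range. Finally, for $n\ge2$, Gaussians are the only smooth, decreasing, superexponentially decaying radial kernels for which log-concavity always excludes robust clustering.

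## I. Introduction

Agents that observe their neighbors through a saturating or quantized signal may fail to agree, even on a fixed and cooperative network [1]–[3]. A standard model is $\dot x=D^{-1}As(x)-x$, where the signal $s$ is non-decreasing and $K$-Lipschitz. Extending a result of Fontan and Altafini [2], Couthures, Bainier, Varma, Lasaulce and Morărescu [1] proved that all its equilibria are synchronized when $K\lambda_{N-1}<1$. Here $\lambda_{N-1}$ is the second-largest eigenvalue of $D^{-1}A$.

That threshold concerns the *existence* of clustered equilibria, but only *stable* ones are observed. On the five-node path of [1, Example 1], they appear at $K=\sqrt2$ and become stable at $K\approx2.463$. The input-to-state stability theory of [1] bounds the disagreement inside a given cluster, without deciding whether two clusters stay apart. Later work certifies that cohesive groups remain polarized [4], approximates related dynamics on graphons over finite horizons and near the first bifurcation [5], and studies flat interfaces in a spatial mean-field model [6]. These results do not say whether a network far beyond the spectral threshold can polarize.

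The question matters most for spatial networks, where short-range interaction makes $\lambda_{N-1}$ close to one whether or not the population is divided. We address it for random graphs with a Gaussian connection kernel, a standard model of social networks [7] and of wireless networks with Rayleigh fading [8]. The population has a smooth positive density on a convex body in $\mathbb R^n$, the range $\sigma$ is fixed, and degrees are of order $d\gg(\log N)^{n+1}$. The contributions are as follows.

- *Synchronization at High Gain:* For a log-concave population, with high probability, almost every trajectory synchronizes for all signals with $0<s'\le K$ and $|s''|\le2Ks'$, up to $K$ of order $\sqrt{d/(\log N)^{n+1}}$ (Theorem 1). Up to logarithms, this is the gain that the spectral condition certifies on an optimal expander of degree $d$.
- *An Exact Robustness Law:* We define the clustering margin as the largest disturbance that a clustered state withstands, over all monotone signals, quantized ones included. We determine its large-network limit to first order in $\sigma$, maximized over convex subpopulations (Theorem 2). For $n=1$, the formula holds for the whole population.
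- *Necessity of the Hypotheses:* If the density is not log-concave, some convex subpopulation polarizes at short range (Corollary 1). For $n\ge2$, every other kernel in a natural radial class polarizes some log-concave population (Theorem 3).

Theorem 1 is a finite-network counterpart of the theorem of Casten–Holland [9] and Matano [10], which excludes stable patterns for scalar reaction–diffusion equations with Neumann conditions in convex domains. Testing stability with the gradient of the equilibrium is their idea. Our gradient estimate is a strict form of a known covariance inequality [11]. Theorem 2 combines the sliding method [12] with the Langevin coupling used by Khudiakova, Maas and Pedrotti [13], and its lower bound uses cohesive sets in the sense of Morris [14]. The passage to finite graphs is delicate because we control all equilibria at once, for signals whose scale $1/K$ is within a logarithmic factor of the sampling noise $d^{-1/2}$.

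Section II sets up the model, and Section III introduces the clustering margin. Sections IV and V prove the two main theorems. Section VI treats necessity, and Section VII concludes.

**Notation** For $f\in\mathbb R^N$, we write $\|f\|_q=(N^{-1}\sum_i|f_i|^q)^{1/q}$ and $\|f\|_\infty=\max_i|f_i|$. Inequalities, products and scalar functions act entrywise. The all-ones vector is $\mathbf 1$, the indicator of a set $H$ is $1_H$, and $\operatorname{osc}f=\sup f-\inf f$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The constants $c,C>0$ may change between lines and depend only on the population and on $\sigma$.

## II. A Framework for Nonlinear Consensus on Latent-Space Networks

### A. Population and Interaction Graph

*Standing Assumption 1:* The **population** is the probability measure $\mu\propto e^{-V}1_\Omega\,dz$. The set $\Omega\subset\mathbb R^n$ is a convex body (compact and convex, with non-empty interior), and $V$ is $C^2$ near $\Omega$. The population and the **range** $\sigma>0$ do not depend on $N$.

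*Standing Assumption 2:* The positions $z_1,\dots,z_N$ are independent with law $\mu$. Given the positions, pairs of distinct agents are linked independently with probability $p\,k(z_i,z_j)$, where
$$k(z,z')=e^{-|z-z'|^2/2\sigma^2},\qquad p=p_N\in(0,1].$$
The degree parameter $d=Np$ satisfies $d/(\log N)^{n+1}\to\infty$.

The population is *log-concave* if $V$ is convex on $\Omega$. A *convex subpopulation* is the same model with $\Omega$ replaced by a convex body $\Omega'\subseteq\Omega$.

Let $A$ be the adjacency matrix, $D=\operatorname{diag}(d_i)$ the degree matrix, and $P=D^{-1}A$. The continuum counterpart of $P$ is the Markov kernel
$$Tf(z)=\int f\,dT_z,\qquad T_z(dy)\propto k(z,y)\,\mu(dy).$$
When a vector is required, a function on $\Omega$ stands for its values at $z_1,\dots,z_N$.

### B. Collective Dynamics and Signal Functions

A *signal* is a non-decreasing map $s:\mathbb R\to[-1,1]$. For Lipschitz $s$, we consider
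$$\dot x=Ps(x)-x+w(t),\tag{1}$$
where $w$ is a disturbance, equal to zero unless stated otherwise. The flow preserves the entrywise order, and $\mathcal X=[-1,1]^N$ is forward invariant when $w=0$.

As in [1], an equilibrium is *fully synchronized* (FSE) if it lies in $\mathcal S=\operatorname{Span}(\mathbf1)$, and *non-fully synchronized* (NFSE) otherwise.

*Definition 1:* The class $\mathcal C_K$ consists of the signals that are $C^2$ on $[-1,1]$ and satisfy there
$$0<s'\le K,\qquad |s''|\le2Ks'.$$

This class contains $\tanh(K(x-c^*))$ for every $c^*$. Every $C^2$ signal with $s'>0$ on $[-1,1]$ belongs to $\mathcal C_K$ for some $K$.

### C. Sampling Estimates

Let $\hat k$ be obtained from $k$ by truncating the exponential series at order $\lceil\log N\rceil$. For large $N$, it is within $1/N$ of $k$ in $C^1(\Omega\times\Omega)$. For $f\in\mathbb R^N$, define
$$\hat Tf(z)=\frac{\sum_j\hat k(z,z_j)f_j}{\sum_j\hat k(z,z_j)},\qquad (Ef)_i=(Pf)_i-\hat Tf(z_i).$$
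Call a function *rational* if it is a ratio of polynomials of degree at most $2\lceil\log N\rceil$ whose denominator is positive on $\Omega$. Every $\hat Tf$ is rational. Since $k$ is smooth and bounded below, there is $c_0>0$ such that
$$2c_0\|f\|_1\le\hat T|f|\le\frac{\|f\|_1}{2c_0},\qquad\|\hat Tf\|_{C^1}\le C\|f\|_1.\tag{2}$$

*Lemma 1 (Uniform Sampling):* Let $\eta=C_0\sqrt{(\log N)^{n+1}/d}$, with $C_0$ a sufficiently large constant. The following hold w.h.p.

i) The graph is connected, $cd\le d_i\le2d$ for all $i$, and $\|Ef\|_2\le\eta\|f\|_2$ for all $f$.

ii) For every rational $v$ and every bounded non-decreasing $h$, both $\|Eh(v)\|_\infty$ and $\|(\hat T-T)h(v)\|_{C^1}$ are at most $\eta\operatorname{osc}_\Omega h(v)$.

iii) For such $v,h$ and every rational $\phi:\Omega\to[0,1]$, one has $|(\hat T-T)(h(v)\phi)|\le3\eta\sup|h|$ on $\Omega$.

*Proof:* See Appendix A. ∎

## III. Qualitative Behavior: Traps and the Clustering Margin

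The results of this section hold on every connected undirected graph. The first is Hopfield's energy argument [15].

*Lemma 2:* If $s$ is $K$-Lipschitz and $w=\beta\mathbf1$ is constant, then $\dot x(t)\to0$ along every solution of (1).

*Proof:* Solutions are bounded. Put $y=s(x)$ and
$$W=\sum_id_i\Big[(x_i-\beta)y_i-\int_0^{x_i}s\Big]-\tfrac12y^\top Ay.$$
Almost everywhere, $\dot W=-\sum_id_i\dot x_i\dot y_i\le-K^{-1}\sum_id_i\dot y_i^2$. Hence $\dot y\in L^2(0,\infty)$, and $\ddot x=-\dot x+P\dot y$ gives $\dot x\to0$. ∎

*Definition 2 (Clustering Margin):* Let $Q$ be a Markov kernel, such as $P$ or $T$, and let $\varepsilon\ge0$. An *$\varepsilon$-trap* is a signal $s$ together with bounded measurable functions $a\le b$ such that
$$a+\varepsilon\le Qs(a),\qquad Qs(b)\le b-\varepsilon.$$
It is *separated* if $\sup a>\inf b$. The *clustering margin* $R(Q)$ is the supremum of the $\varepsilon$ for which a separated $\varepsilon$-trap exists, and is zero if there is none.

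Discontinuous signals are allowed in this definition. The margin has an exact dynamical meaning.

*Proposition 1 (Disturbance Threshold):*

i) If $0<\varepsilon<R(P)$, there are a Lipschitz signal and a box that is forward invariant under all disturbances with $\|w(t)\|_\infty\le\varepsilon$. The box lies at positive distance from $\mathcal S$ and meets $\mathcal X$ in a set of positive volume.

ii) If $\varepsilon>R(P)$, take any Lipschitz signal and any initial state. For all sufficiently large $t_0$, the input $w=-\varepsilon\mathbf1$ before $t_0$ and $w=\varepsilon\mathbf1$ afterwards makes $x(t)$ converge to a point of $\mathcal S$.

*Proof:* i) Take a separated $(\varepsilon+h)$-trap $(s,a,b)$ with $h>0$. Set $\tilde s(x)=\frac1{2h}\int_{x-h}^{x+h}s$. This signal is $1/h$-Lipschitz and satisfies $s(x-h)\le\tilde s(x)\le s(x+h)$. Thus $(\tilde s,a+h,b-h)$ is a separated $\varepsilon$-trap.

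The box $[a+h,b-h]$ is invariant by comparison, and separation keeps it away from $\mathcal S$. It contains the $\varepsilon$-neighborhood of $Ps(a)\in\mathcal X$.

ii) Fix $\varepsilon'\in(R(P),\varepsilon)$. By Lemma 2, for large $t_0$ the state $a=x(t_0)$ satisfies $a+\varepsilon'\le Ps(a)$. After $t_0$, the solution therefore increases to a limit $b=Ps(b)+\varepsilon\mathbf1$.

The $\varepsilon'$-trap $(s,a,b)$ cannot be separated, so $a\le\beta\mathbf1$ with $\beta=\min_ib_i$. Since $\beta\ge s(\beta)+\varepsilon$, the solution stays below $\beta\mathbf1$. Hence $b=\beta\mathbf1$. ∎

According to [1], disagreement *within* a cluster is driven by the heterogeneous part of a disturbance. By Proposition 1, uniform disturbances already determine the margin for separation *between* clusters. Traps can be built from cohesive sets as follows.

*Lemma 3 (Cohesive Sets):* Let $H\subseteq H'$, with $H$ and the complement of $H'$ non-empty. Suppose that $Q1_H\ge q_1$ on $H$ and $Q1_{H'}\le q_0$ outside $H'$. Let $0<\varepsilon<q_1-q_0$, and put
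$$h=(q_1-q_0-\varepsilon)/2,\qquad c^*=q_0+q_1-1.$$
If $\tanh(Kh)\ge1-h$, then $s(x)=\tanh(K(x-c^*))$ has a separated $\varepsilon$-trap. In particular, $R(Q)\ge q_1-q_0$.

*Proof:* Take $a=2Q1_H-1-\varepsilon-h$ and $b=2Q1_{H'}-1+\varepsilon+h$. On $H$ we have $a\ge c^*+h$. Hence $s(a)\ge2\cdot1_H-1-h$ everywhere, and $Qs(a)\ge a+\varepsilon$. Symmetrically, $b\le c^*-h$ outside $H'$, and $Qs(b)\le b-\varepsilon$. ∎

*Remark 1 (What the Spectrum Gives):* Smoothing a separated $h$-trap as in Proposition 1 yields a $1/h$-Lipschitz signal with an NFSE. By [1, Theorem 3], $R(P)\le\max(\lambda_{N-1},0)$. Lemma 3 gives equality for two $m$-cliques joined by a perfect matching, where $\lambda_{N-1}=1-2/m$.

On our networks this bound says little. For small $\sigma$, the Rayleigh quotient of a coordinate function converges to a ratio with numerator $O(\sigma^{n+2})$ and denominator of order $\sigma^n$. Thus $\lambda_{N-1}=1-O(\sigma^2)$ w.h.p., for every population.

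## IV. Almost Global Synchronization at High Gain

With $Z_1$ a standard normal variable, define
$$\vartheta=\mathbb P\big(|Z_1|\le\operatorname{diam}(\Omega)/\sigma\big),\qquad\kappa=\tfrac12(1-\sqrt\vartheta)>0.$$

*Theorem 1 (No Stable Clusters in Log-Concave Populations):* Let the population be log-concave. There is $c>0$ such that, w.h.p., the following hold simultaneously for all $s\in\mathcal C_K$ with
$$K\le c\,\sqrt{d/(\log N)^{n+1}}.$$

i) At every NFSE, the Jacobian of (1) has a real eigenvalue at least $\kappa/4$.

ii) From Lebesgue-almost every initial state in $\mathcal X$, the solution converges to an FSE.

Log-concavity enters only through the next estimate.

*Lemma 4 (Strict Gradient Contraction):* If the population is log-concave, then $|\nabla Tf|\le(1-\kappa)\,T|\nabla f|$ on $\Omega$ for every $f\in C^1(\Omega)$.

*Proof:* Rescale so that $\sigma=1$. For a unit vector $e$ and $Y\sim T_z$,
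$$\partial_eTf(z)=\operatorname{Cov}\big(f(Y),\langle Y,e\rangle\big).$$
The law $T_z$ has a log-concave density relative to the standard Gaussian. By Caffarelli's contraction theorem [16], we may write $Y=S(Z)$, where $Z$ is standard Gaussian and $S:\mathbb R^n\to\Omega$ is the 1-Lipschitz gradient of a convex function.

Let $g=\langle S,e\rangle$. Since $0\preceq\nabla S\preceq I$ almost everywhere, $|\nabla g|^2\le\partial_eg\le1$. Moreover, the integral of $\partial_eg$ along a line parallel to $e$ is at most $\operatorname{diam}(\Omega)$. Among functions with values in $[0,1]$ and this bound on their integral, a Gaussian average is maximized by the indicator of a centered interval. Consequently,
$$\mathbb E|\nabla g(y+\tau Z)|\le\sqrt\vartheta\qquad\text{for all }y\in\mathbb R^n,\ \tau\ge\tfrac12.$$

Let $Z'$ be an independent copy of $Z$. The Gaussian covariance identity [17] states that, for Lipschitz $F$ and $g$,
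$$\operatorname{Cov}(F(Z),g(Z))=\int_0^1\mathbb E\big\langle\nabla F(Z),\nabla g(tZ+\sqrt{1-t^2}\,Z')\big\rangle\,dt.$$
Take $F=f\circ S$, so that $|\nabla F|\le|\nabla f|\circ S$. Given $Z$, the mean norm of the second factor is at most $\sqrt\vartheta$ for $t\le1/2$, and at most $1$ otherwise. The covariance is therefore at most $(1-\kappa)\mathbb E|\nabla f(Y)|$. ∎

*Proof of Theorem 1:* We prove i) here and deduce ii) in Appendix B. Work on the event of Lemma 1. The number $\delta=K\eta$ can be made smaller than any given constant by the choice of $c$.

Let $x$ be an NFSE, let $M=\operatorname{diag}(s'(x))$, and let $\varrho$ be the largest eigenvalue of $PM$. The Jacobian is $PM-I$, so we must show that $\varrho\ge1+\kappa/4$. We may assume $\varrho\le2$.

*Step 1: The average slope is bounded.* Put $\langle f,g\rangle=(Nd)^{-1}\sum_id_if_ig_i$. The matrix $PM$ is self-adjoint for the inner product $\langle M\cdot,\cdot\rangle$, so
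$$\langle M\phi,PM\phi\rangle\le\varrho\langle M\phi,\phi\rangle.$$
Also, $|\langle M\phi,EM\phi\rangle|\le2\eta\|M\phi\|_2^2\le C\delta\langle M\phi,\phi\rangle$. Hence, for every $\phi$,
$$\langle M\phi,\hat T(M\phi)\rangle\le(\varrho+C\delta)\langle M\phi,\phi\rangle.\tag{3}$$
Taking $\phi=\mathbf1$ and using (2) gives $\|s'(x)\|_1\le C$.

*Step 2: The equilibrium is close to a smooth profile.* Define
$$u=\hat Ts(x),\qquad\omega=\operatorname{osc}_\Omega s(u)\le2,\qquad f=s(x)-s(u).$$
The function $u$ is rational with values in $[-1,1]$. The equilibrium equation reads $x-u=Es(u)+Ef$, so Lemma 1-ii) gives
$$|x-u|\le\eta\omega+|Ef|.\tag{4}$$
Integrating $|s''|\le2Ks'$ yields
$$|s'(\xi)-s'(\xi')|\le2K|s(\xi)-s(\xi')|\qquad(\xi,\xi'\in[-1,1]).\tag{5}$$
By the mean value theorem, $f_i=\theta_i\,(x_i-u(z_i))$ with $0\le\theta\le K$ and $\theta\le s'(x)+2K|f|$.

From (4), $\|f\|_2\le\eta\omega\|\theta\|_2+\delta\|f\|_2$, and thus $\|f\|_2\le2\eta\omega\|\theta\|_2$. Using (4) again, with Cauchy–Schwarz and $\|\theta\|_2^2\le K\|\theta\|_1$, we obtain
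$$\|f\|_1\le\eta\omega\|\theta\|_1+\eta\|\theta\|_2\|f\|_2\le2\eta\omega\|\theta\|_1.$$
Step 1 now gives $\|\theta\|_1\le C+2K\|f\|_1\le C+8\delta\|\theta\|_1$. For small $\delta$, it follows that $\|\theta\|_1\le C$. Together with (5), this proves
$$\|f\|_1\le C\eta\omega,\qquad\|s'(x)-s'(u)\|_1\le C\delta.\tag{6}$$
If $u$ were constant, then $\omega=0$ and $f=0$, and (4) would make $x$ constant. Hence $\psi=|\nabla u|$ is not identically zero.

*Step 3: The gradient produces a growing mode.* Write
$$u=Ts(u)+(\hat T-T)s(u)+\hat Tf.$$
By Lemma 1-ii), (2) and (6), the last two terms have gradients bounded by $C\eta\omega$. Since $\omega\le K\operatorname{diam}(\Omega)\max\psi$, Lemma 4 gives
$$\psi\le(1-\kappa)\phi_0+C\delta\max\psi,\qquad\text{where }\phi_0=T(s'(u)\psi)>0.$$
For small $\delta$, this implies $\max\psi\le2\max\phi_0$. Because $k$ is bounded above and below, $\max\phi_0\le C\min\phi_0$. Therefore $\psi\le(1-\kappa/2)\phi_0$ for small $\delta$. Multiplying by $s'(u)$ and applying $T$ yields
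$$T(s'(u)\phi_0)\ge(1+\kappa/2)\phi_0.$$
Replacing $k$ by $\hat k$ in the formula for $\phi_0$ makes it rational and changes it by a factor $1+O(1/N)$. After normalization, we obtain a rational $\phi$ with
$$c\le\phi\le1,\qquad T(s'(u)\phi)\ge(1+\kappa/3)\phi.$$

*Step 4: The mode also grows on the graph.* The function $s'=(s'+2Ks)-2Ks$ is a difference of two non-decreasing functions bounded by $3K$. By (2), (6) and Lemma 1-iii),
$$\hat T(M\phi)\ge T(s'(u)\phi)-C\delta\ge(1+\kappa/3-C\delta)\phi.$$
Inserting this into (3) gives $\varrho\ge1+\kappa/3-C\delta\ge1+\kappa/4$. ∎

*Remark 2 (Comparison with Spectral Conditions):* By Remark 1, the condition $K\lambda_{N-1}<1$ covers only $K\le1+O(\sigma^2)$ on these networks. No other upper bound on $\lambda_{N-1}$ can yield Theorem 1 at short range. Indeed, two triangles joined by a matching have $\lambda_{N-1}=1/3$, and they polarize under $\tanh(Kx)$ for all large $K$ by Lemma 3.

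*Remark 3 (The Scale $\sqrt d$):* The Erdős–Rényi graph $G(N,1/2)$ is formally the case $\sigma=\infty$. It has w.h.p. a bisection in which each vertex has at least $0.17\sqrt N$ more neighbors on its own side than on the other [18]. By Lemma 3, it polarizes under $\tanh(Kx)$ for some $K=O(\sqrt N\log N)$. Theorem 1 reaches this scale up to logarithms. We do not prove that the scale is optimal for finite $\sigma$.

## V. An Exact Law for the Robustness of Clusters

For a general population, define the *log-concavity defect*
$$\Delta=\sup_{z\ne z'\in\Omega}\frac{\langle\nabla V(z')-\nabla V(z),\,z-z'\rangle}{|z-z'|}.$$
It is non-negative, and it vanishes exactly when $V$ is convex. Let $\gamma$ be the smallest non-negative number with $\nabla^2V\succeq-\gamma I$ on $\Omega$. Write $T^{\Omega'}$ for the kernel of a convex subpopulation.

*Theorem 2 (Robustness Law):*

i) W.h.p., $R(P)\le R(T)+C\sqrt{(\log N)^{n+1}/d}$. Moreover, $R(P)\to R(T)$ in probability.

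ii) If $\gamma\sigma^2<1$, then
$$R(T)\le\frac{\sigma\Delta}{\sqrt{2\pi(1-\gamma\sigma^2)}}.$$
In particular, a log-concave population has $R(T)=0$ at every range.

iii) As $\sigma\to0$,
$$\sup_{\Omega'}R(T^{\Omega'})=\frac{\sigma\Delta}{\sqrt{2\pi}}+o(\sigma),$$
where the supremum is over convex subpopulations. The same expansion holds for $R(T)$ itself if $n=1$. It also holds for $R(T)$ if $\Omega=I\times B$, with $I$ an interval, and $V(t,\zeta)=V_1(t)+V_2(\zeta)$ with $V_2$ convex.

The upper bound rests on two comparisons between the neighborhoods of different agents.

*Lemma 5:* Let $z,z'\in\Omega$.

i) The laws $T_z$ and $T_{z'}$ have a coupling $(Y,Y')$ with $|Y-Y'|\le|z-z'|+\sigma^2\Delta$ almost surely.

ii) If $\gamma\sigma^2<1$ and $|f|\le1$, then $|Tf(z)-Tf(z')|\le2\ell|z-z'|$, where $\ell=\big(\sigma\sqrt{2\pi(1-\gamma\sigma^2)}\big)^{-1}$.

*Proof:* i) We adapt the coupling of [13]. Consider the diffusion with drift $-\nabla V(y)-(y-z)/\sigma^2$ and noise $\sqrt2\,dB$, normally reflected in $\Omega$. It has a unique strong solution [19] and leaves $T_z$ invariant [20].

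Run it together with the corresponding diffusion for $z'$, using the same Brownian motion and stationary initial laws. Their difference $\xi$ has bounded variation. By convexity of $\Omega$, the reflection terms do not increase $|\xi|$. Thus
$$\tfrac12\,d|\xi|^2\le\sigma^{-2}|\xi|\big(\sigma^2\Delta+|z-z'|-|\xi|\big)\,dt.$$
It follows that $|\xi_t|\le|z-z'|+\sigma^2\Delta+\operatorname{diam}(\Omega)e^{-t/\sigma^2}$. Any weak limit point of the joint laws as $t\to\infty$ is the required coupling.

ii) For a unit vector $e$ and $Y\sim T_z$,
$$|\partial_eTf(z)|\le\sigma^{-2}\,\mathbb E|\langle Y-\mathbb EY,e\rangle|.$$
The law $T_z$ has a log-concave density relative to a Gaussian with covariance $\sigma^2(1-\gamma\sigma^2)^{-1}I$. By the Brascamp–Lieb moment inequality [21, Theorem 5.1], the centered absolute moment above is at most that of the Gaussian. The latter equals $\sqrt{2/\pi}\,\sigma(1-\gamma\sigma^2)^{-1/2}$. ∎

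*Proof of Theorem 2:* Part i) is proved in Appendix C.

ii) Let $(s,a,b)$ be an $\varepsilon$-trap of $T$ with $\varepsilon>\ell\sigma^2\Delta$. Choose $h>0$ with $\ell(\sigma^2\Delta+h)\le\varepsilon$. Consider the statement
$$a(z)\le b(z')\quad\text{whenever }|z-z'|\le r.\tag{7}$$
It holds for $r=0$. Suppose that it holds for some $r\ge0$, and let $|z-z'|\le r+h$.

Move $z'$ toward $z$ by the distance $\sigma^2\Delta+h$, stopping if $z$ is reached, and call the result $z''$. The laws $T_z$ and $T_{z''}$ can be coupled within distance $r$. This is trivial if $z''=z$, and follows from Lemma 5-i) otherwise. By (7), the monotonicity of $s$ and Lemma 5-ii),
$$a(z)+\varepsilon\le Ts(a)(z)\le Ts(b)(z'')\le Ts(b)(z')+2\varepsilon\le b(z')+\varepsilon.$$
Thus (7) holds for $r+h$. By induction, $\sup a\le\inf b$, so the trap is not separated.

iii) Passing to a subpopulation increases neither $\Delta$ nor $\gamma$. The upper bound therefore follows from ii).

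For the lower bound, we may assume $\Delta>0$. Fix $\Delta'\in(0,\Delta)$. Take two interior points that nearly attain $\Delta$, and choose orthogonal coordinates $z=(t,\zeta)$ with the $t$-axis through them. By continuity, there are a thin cylinder $\Omega'=I\times B\subseteq\Omega$ and points $t_0<t_1$ interior to $I$ such that
$$\min_B\partial_tV(t_0,\cdot)-\max_B\partial_tV(t_1,\cdot)>\Delta'.\tag{8}$$
In the two special cases of the statement, $\Delta$ is the defect in the first coordinate, and we can take $\Omega'=\Omega$.

Let $Y\sim T^{\Omega'}_{(t,\zeta)}$, and condition its transverse part to equal $\zeta'$. Its first coordinate $Y_1$ then has density proportional to
$$\exp\big(-V(\cdot,\zeta')-(\cdot-t)^2/2\sigma^2\big)\quad\text{on }I.$$
This law increases stochastically with $t$, since the likelihood ratios are monotone. For $t\in\{t_0,t_1\}$, a Taylor expansion of $V$ gives, uniformly in $\zeta'$,
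$$\mathbb P(Y_1\ge t\mid\zeta')=\frac12-\frac{\sigma}{\sqrt{2\pi}}\,\partial_tV(t,\zeta')+O(\sigma^2).$$
Apply Lemma 3 with $H=\{t\ge t_1\}$ and $H'=\{t\ge t_0\}$. By (8), we can take $q_1-q_0\ge\sigma\Delta'/\sqrt{2\pi}$ for all small $\sigma$. ∎

*Example 1 (Two Overlapping Communities):* Let $\mu$ be the equal mixture of two standard Gaussians centered at $\pm me_1$, restricted to $[-L,L]^n$ with $L\ge1$. This is a product population with $V_1'(t)=t-m\tanh(mt)$.

For $0\le m\le1$ it is log-concave, and Theorem 1 applies at every range. For $m>1$, the function $V_1'$ decreases exactly where $\cosh(mt)\le m$, and Theorem 2 gives
$$R(T)=\sqrt{\frac2\pi}\,\Big(\sqrt{m^2-1}-\frac{\operatorname{arcosh}m}{m}\Big)\sigma+o(\sigma).$$
At short range, robust clustering thus sets in at $m=1$. On both sides of this value, $\lambda_{N-1}=1-O(\sigma^2)$.

## VI. Sharpness of the Hypotheses

### A. The Population

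*Corollary 1 (Log-Concavity Is the Threshold):* The following statements are equivalent.

i) The population is log-concave.

ii) For every convex subpopulation, every range and every fixed $C^2$ signal with $s'>0$, w.h.p. almost every trajectory in $\mathcal X$ converges to an FSE.

iii) For every convex subpopulation and every range, $R(P)\to0$ in probability.

For $n=1$, it suffices to consider the whole population in ii) and iii).

*Proof:* Log-concavity passes to convex subpopulations, so i) implies ii) and iii) by Theorems 1 and 2.

If i) fails, then $\Delta>0$. The proof of Theorem 2-iii) provides a subpopulation, a range and a fixed signal $\tanh(K(x-c^*))$ with a separated trap of positive margin. By Step 1 of Appendix C, the sampled graph has such a trap w.h.p., with the same signal and half the margin. Hence iii) fails. The box of this trap is invariant, avoids $\mathcal S$ and meets $\mathcal X$ in positive volume, so ii) fails too. ∎

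### B. The Connection Kernel

*Theorem 3 (Characterization of the Gaussian Kernel):* Let $n\ge2$, and define $T$ with $k(z,z')=\chi(|z-z'|^2)$. Assume that $\chi\in C^2([0,\infty))$ and $\chi>0>\chi'$. Assume also that $\chi(t^2)$, $\chi'(t^2)$ and $\chi''(t^2)$ decay faster than every exponential in $t$. If $R(T)=0$ for all log-concave populations, then $k$ is a multiple of a Gaussian kernel.

*Proof:* Define the entire functions
$$F(\beta)=\int_0^\infty\chi(t^2)e^{\beta t}dt,\qquad G(\beta)=\int_0^\infty\chi'(t^2)e^{\beta t}dt,$$
and the odd function $W(\beta)=G(\beta)F(-\beta)-G(-\beta)F(\beta)$. We first show that $W\equiv0$. If not, $W(\beta)>0$ for some real $\beta$.

Consider the density $e^{\beta t}$ on the infinite tube $\{(t,\zeta):|\zeta|\le r\}$. Expanding $\chi$ to first order, the probability that a step from $(t,\zeta)$ increases $t$ is
$$\frac{F(\beta)}{F(\beta)+F(-\beta)}+\frac{W(\beta)\,\nu}{(F(\beta)+F(-\beta))^2}+O(r^4).$$
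Here $\nu=|\zeta|^2+\frac{n-1}{n+1}r^2\in[r^2/3,2r^2]$ is the mean squared distance from $\zeta$ to the cross-section. For small $r$, the infimum of this probability in the tube of radius $3r$ therefore exceeds its supremum in the tube of radius $r$. Fix $q_0<q_1$ strictly between these two values.

Now place the log-concave density $e^{\beta t}$ on the truncated cone
$$\{L/2\le t\le4L,\ |\zeta|\le rt/L\},$$
and let $H=\{t\ge3L\}$ and $H'=\{t\ge L\}$. As $L\to\infty$, the step laws within a bounded distance of either cut converge uniformly to those of the corresponding tube. Far from a cut, the probability of crossing it is small, uniformly in $L$. Lemma 3 thus applies for large $L$ and gives $R(T)>0$, a contradiction.

Hence the meromorphic function $G/F$ is even. With $J(t)=\chi(t^2)$, integration by parts gives
$$-\beta F(\beta)=J(0)+\int_0^\infty J'(t)e^{\beta t}dt.$$
For $\operatorname{Re}\beta\le0$ and $\beta\ne0$, the integral has modulus strictly less than $J(0)$. It also tends to zero as $|\beta|\to\infty$ in this half-plane. Since $F(0)>0$, the function $F$ has no zero there. Another integration by parts shows that $\beta G(\beta)$ is bounded there.

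Thus $G/F$ is holomorphic and bounded on the closed left half-plane, and by evenness on the whole plane. By Liouville's theorem it is constant. Uniqueness of the Laplace transform then shows that $\chi'$ is a negative multiple of $\chi$. ∎

## VII. Conclusion

On Gaussian latent-space networks, a small spectral gap does not imply stable clustering. Log-concave populations synchronize almost globally for signals in $\mathcal C_K$ with gains nearly as large as $\sqrt d$. When log-concavity fails, its defect gives the first-order robustness of clusters, maximized over convex subpopulations.

Three questions remain open: whether the scale $\sqrt d$ is optimal at finite range, how the estimates behave when $\sigma$ shrinks with $N$, and the exact margin of a whole population without product structure when $n\ge2$.

## Appendix

### A. Proof of Lemma 1

Call $\{q>0\}\cap\Omega$ and $\{q\ge0\}\cap\Omega$ *polynomial sets* when $\deg q\le2\lceil\log N\rceil$. These polynomials form a vector space of dimension $O((\log N)^n)$. By Sauer's lemma, intersections of three polynomial sets cut out at most $\Pi=\exp(C(\log N)^{n+1})$ subsets of any $N$ points [22, Ch. 13].

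*Positions.* Let $\mu_N$ be the empirical measure. The Vapnik–Chervonenkis inequality [22, Theorem 12.5] bounds the probability of a uniform deviation larger than $t$ by $8\Pi e^{-Nt^2/32}$. So w.h.p.,
$$|\mu_N(U)-\mu(U)|\le C\sqrt{(\log N)^{n+1}/N}$$
for all such intersections $U$.

The functions $\hat k(z,\cdot)$ and $\partial_z\hat k(z,\cdot)$ are uniformly bounded polynomials of admissible degree. Integrating over their level sets and taking quotients gives $\|(\hat T-T)1_U\|_{C^1}\le\eta$ for all intersections $U$ of two polynomial sets.

*Edges.* Condition on the positions, and put $\hat A_{ij}=p\hat k(z_i,z_j)$. Bernstein's inequality and a union bound give, w.h.p.,
$$\Big|\sum_{j:\,z_j\in U}(A_{ij}-\hat A_{ij})\Big|\le C\sqrt{d(\log N)^{n+1}}$$
for all $i$ and all polynomial sets $U$. The diagonal terms and the truncation of $k$ contribute only $O(1)$. This yields the degree bounds and $\|E1_U\|_\infty\le\eta$.

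The matrix Bernstein inequality [23] gives $\|A-\hat A\|\le C\sqrt{d\log N}$ w.h.p., in operator norm. Let $\hat D$ be the diagonal matrix of row sums of $\hat A$. Then
$$E=D^{-1}(A-\hat A)+(D^{-1}-\hat D^{-1})\hat A$$
has norm at most $\eta$.

If a connected component $B$ had at most $N/2$ vertices, then (2) would give $E1_B\ge c_0$ on $B$. This is impossible once $\eta<c_0$, so i) holds.

Finally, the superlevel sets of $h(v)$ and of $\phi$ are polynomial sets. Both $E$ and $\hat T-T$ annihilate constants. Integrating the indicator bounds over levels proves ii) and iii). ∎

### B. Proof of Theorem 1-ii)

The argument follows the idea of Hirsch's theorem on convergence almost everywhere [24]. Let $\varrho(x)$ be the largest eigenvalue of $P\operatorname{diag}(s'(x))$. By Lemma 2, the limit set $\Lambda$ of any trajectory is a compact connected set of equilibria. Let $\mathcal U$ be the Borel set of initial states for which $\liminf_t\varrho(x(t))>1$.

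*Outside $\mathcal U$, trajectories synchronize.* Here the closed set $\Lambda_0=\Lambda\cap\{\varrho\le1\}$ is non-empty. The set $\Lambda_1=\Lambda\cap\{\varrho<1+\kappa/4\}$ is open in $\Lambda$, and it lies in $\mathcal S$ by part i).

Suppose that $c^*\mathbf1\in\Lambda_1$ has $\varrho=s'(c^*)>1$. Then $c^*$ is an isolated fixed point of $s$, so this point is isolated in $\Lambda$. It is therefore all of $\Lambda$, contradicting $\Lambda_0\ne\emptyset$. Hence $\Lambda_0=\Lambda_1$, and connectedness gives $\Lambda=\Lambda_0\subset\mathcal S$.

Thus $\Lambda$ corresponds to an interval of fixed points of $s$. If this interval had interior points, the trajectory would enter an arbitrarily small invariant cube $[c_1,c_2]^N$ around one of them. So $\Lambda$ is a single FSE.

*The set $\mathcal U$ is null.* Let $x(0)\in\mathcal U$. Let $\tilde x$ be the solution from $x(0)+\beta\mathbf1\in\mathcal X$, with $\beta>0$. The difference $y=\tilde x-x$ is positive and satisfies $\dot y\ge-y$.

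On $\Lambda$, the Jacobians $J$ are irreducible with non-negative off-diagonal entries. Their leading eigenvalues and normalized left Perron vectors are uniformly positive. Hence there is $\tau>0$ with $\|e^{\tau J}v\|_1\ge3\|v\|_1$ for all these $J$ and all $v\ge0$.

By continuity, there is $r>0$, independent of $\beta$, such that for all large $t$,
$$\|y(t)\|_1\le r\quad\Longrightarrow\quad\|y(t+\tau)\|_1\ge2\|y(t)\|_1.$$
Together with $\dot y\ge-y$, this gives $\liminf_t\|y(t)\|_1\ge re^{-2\tau}$.

The map $x(0)\mapsto\limsup_tN^{-1}\sum_ix_i(t)$ is non-decreasing on each segment of $\mathcal X$ parallel to $\mathbf1$. We have shown that it jumps at each point of $\mathcal U$ other than the upper endpoint. Each segment therefore meets $\mathcal U$ in a countable set, and Fubini's theorem concludes the proof. ∎

### C. Proof of Theorem 2-i)

*Step 1: From the continuum to the graph.* Let $(s,a,b)$ be a separated $\varepsilon$-trap of $T$ with $\varepsilon>0$. Replacing $a$ and $b$ by $Ts(a)-\varepsilon$ and $Ts(b)+\varepsilon$ preserves this property and makes both functions continuous.

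For a fixed bounded measurable $g$, Bernstein's inequality conditional on $z_i$ and a union bound give $\max_i|(Pg)_i-Tg(z_i)|\to0$ in probability. Apply this to $s(a)$ and $s(b)$. The sample also meets any fixed non-empty open subset of $\Omega$ w.h.p.

Hence, for each $0\le\varepsilon'<\varepsilon$, the same triple is w.h.p. a separated $\varepsilon'$-trap of $P$. It remains to prove the upper bound, on the event of Lemma 1.

*Step 2: Exceptional agents have little weight.* Put $L=2/c_0$. We claim that, for $f\in[-2,2]^N$,
$$(Ef)_i\ge L\eta\ \text{ whenever }f_i>0\quad\Longrightarrow\quad\hat Tf\le-c_0\|f\|_1.\tag{9}$$
By Lemma 1-i), the fraction of positive entries is at most $\|f\|_2^2/L^2\le2\|f\|_1/L^2$. The positive part thus satisfies $\|f_+\|_1\le c_0^2\|f\|_1$. Now apply (2) to $f=2f_+-|f|$.

*Step 3: From the graph to the continuum.* Let $(s,a,b)$ be an $\varepsilon$-trap of $P$ with $\varepsilon>R(T)+C_1\eta$, where $C_1\ge L+4$ will be chosen large. Define
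$$u=\hat Ts(a),\qquad\alpha=u-\varepsilon+(L+2)\eta,$$
$$v=\hat Ts(b),\qquad\beta=v+\varepsilon-(L+2)\eta.$$
Then $\alpha\le\beta$. Let $f=s(a)-s(\alpha)$. If $f_i>0$, then $a_i>\alpha(z_i)$, and so
$$(Es(a))_i\ge a_i+\varepsilon-u(z_i)>(L+2)\eta.$$
Since $\|Es(\alpha)\|_\infty\le2\eta$, the hypothesis of (9) holds and $\hat Tf\le0$. Using Lemma 1-ii), and arguing symmetrically for $b$, we get
$$u\le\hat Ts(\alpha)\le Ts(\alpha)+2\eta,\qquad v\ge\hat Ts(\beta)\ge Ts(\beta)-2\eta.\tag{10}$$
Thus $(s,\alpha,\beta)$ is a trap of $T$ with margin $\varepsilon-(L+4)\eta>R(T)$. It is not separated, so $\max\alpha\le\min\beta$.

The trap inequalities show that $s$ maps $[\max\alpha,\min\beta]$ into itself. Being non-decreasing, it has a fixed point $c^*$ in this interval. By (10), $u\le c^*\le v$.

*Step 4: No exceptional agent remains.* Suppose that $B=\{i:a_i>c^*\}$ is non-empty, and let $m=|B|/N$. Put $g=s(a)-c^*$. Then $g\le2\cdot1_B$ and $\hat Tg\le0$, while $Pg>\varepsilon$ on $B$. In particular, $g\ne0$.

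The hypothesis of (9) holds for $g$, and its conclusion gives $Eg\ge\varepsilon+c_0\|g\|_1$ on $B$. Therefore
$$4c_0\varepsilon\|g\|_1\,m\le\|Eg\|_2^2\le2\eta^2\|g\|_1,$$
so $m\le\eta^2/(2c_0\varepsilon)$.

On the other hand, $P1_B>\varepsilon/2$ on $B$. Averaging over $B$, and using (2) and Lemma 1-i), gives
$$\frac\varepsilon2\le\frac m{2c_0}+\eta\le\frac{\eta^2}{4c_0^2\varepsilon}+\eta.$$
This is false when $C_1$ is large. Hence $a\le c^*\mathbf1$, and symmetrically $b\ge c^*\mathbf1$. The trap is not separated, which proves $R(P)\le R(T)+C_1\eta$. ∎
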